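# Multilevel Alignment Error by Contraction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multilevel network alignment coarsens two networks, aligns their coarsest representations, and interpolates the result. For the MOANA algorithm, Zhang, Tong, Maciejewski and Eliassi-Rad bound the error caused by coarsening through the sensitivity theory of a Kronecker linear system. In this paper, we give a short, self-contained proof of a stronger bound. Coarsening does not increase the spectral norm, so the exact and the coarsened alignments are fixed points of two contractions, and it suffices to subtract their equations. Consider undirected networks with nonnegative weights and, as in the original proof, the exact coarse solution before top-$K$ pruning. We show that the relative error at every level is at most $\frac{\alpha}{1-\alpha}(\delta_1+\delta_2)$, where $\alpha\in(0,1)$ is the regularization parameter and $\delta_1,\delta_2$ are the factorization errors. The original bound follows whenever its denominator is positive and the two adjacency matrices are not both positive definite. The original proof implicitly assumes more than this, and an example shows that the condition cannot be dropped.

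## KEYWORDS

Network alignment; multilevel alignment; error bound; contraction

## 1 INTRODUCTION

Networks from different sources often describe the same entities, and network alignment seeks the correspondence between their nodes. Methods such as *IsoRank* [8] and *FINAL* [9] compute a cross-network similarity matrix as the solution of a fixed-point equation. MOANA [10] approximates this solution in three phases. It rotates and truncates the adjacency matrices, solves the truncated equation, and rotates the answer back. Its accuracy guarantee is the alignment error bound [10, Theorem 1].

The only proof of this bound that we know of [10, Appendix B] has three drawbacks. First (*machinery*), it passes to a vectorized linear system, expands a perturbed Kronecker product, estimates the terms by ranks, and then invokes a general sensitivity theorem [3]. Second (*strength*), the resulting bound involves a condition number that is at least the number of node pairs, and it applies only to very small factorization errors. Third (*assumptions*), one step needs a network without self-loops, which the statement does not mention.

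Our contributions are as follows.

- **Proof.** For nonnegative weights and the exact coarse solution, one observation about block diagonal matrices and one subtraction give an error bound with no rank, dimension or condition number (Theorem 1). No perturbation theorem and no lemma of [10] is used.
- **Original Bound.** We deduce the bound of [10], with the same constants, in every case that its proof covers (Theorem 2). We need only a positive denominator and one adjacency matrix that is not positive definite.
- **Comparison.** For networks without self-loops, we show that the new bound is smaller by a factor growing with the network size. We also give a pair of networks with heavy self-loops on which the original bound fails.

## 2 PROBLEM DEFINITION

We keep the notation of [10], collected in Table 1. Both networks are undirected, have nonnegative weights, and have at least one edge. We assume $0<\alpha<1$ and $\mathbf H_1\ne\mathbf 0$. The spectral and Frobenius norms satisfy the elementary inequalities

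$$\|\mathbf Y\mathbf X\mathbf Z\|_F\le\|\mathbf Y\|_2\|\mathbf X\|_F\|\mathbf Z\|_2,\qquad \|\mathbf Y\|_2\le\|\mathbf Y\|_F. \tag{1}$$

**Table 1: Symbols and Notations**

| Symbols | Definition |
|---|---|
| $\mathbf A_1,\mathbf B_1$ | symmetrically normalized adjacency matrices |
| $n_1,n_2$; $n$ | their orders; $n=\min(n_1,n_2)$ |
| $r_1,r_2$ | their ranks |
| $\mathbf H_1$ | $n_2\times n_1$ prior similarity matrix |
| $\mathbf P_l,\mathbf Q_l$ | orthogonal interpolation matrices, $1\le l<L$ |
| $\tilde{\mathbf A}_L,\tilde{\mathbf B}_L$ | core-diagonal truncations of $\mathbf A_L,\mathbf B_L$ |
| $\delta_1,\delta_2$ | $\Vert\mathbf A_L-\tilde{\mathbf A}_L\Vert_F$ and $\Vert\mathbf B_L-\tilde{\mathbf B}_L\Vert_F$ |
| $\mathbf S_l,\mathbf S_l^*$ | ideal and coarsened alignments at level $l$ |

### 2.1 Alignment Error Problem

The networks and the prior are rotated from level to level by

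$$\mathbf A_{l+1}=\mathbf P_l\mathbf A_l\mathbf P_l^T,\qquad \mathbf B_{l+1}=\mathbf Q_l\mathbf B_l\mathbf Q_l^T,\qquad \mathbf H_{l+1}=\mathbf Q_l\mathbf H_l\mathbf P_l^T.$$

At the coarsest level, the ideal and the coarsened alignments are defined by

$$\mathbf S_L=\alpha\mathbf B_L\mathbf S_L\mathbf A_L+(1-\alpha)\mathbf H_L, \tag{2}$$

$$\mathbf S_L^*=\alpha\tilde{\mathbf B}_L\mathbf S_L^*\tilde{\mathbf A}_L+(1-\alpha)\mathbf H_L. \tag{3}$$

They are interpolated by $\mathbf S_l=\mathbf Q_l^T\mathbf S_{l+1}\mathbf P_l$ and $\mathbf S_l^*=\mathbf Q_l^T\mathbf S_{l+1}^*\mathbf P_l$.

**PROBLEM 1.** *ALIGNMENT ERROR PROBLEM.*

**Given:** *(1) the matrices $\mathbf A_1,\mathbf B_1,\mathbf H_1$ and the parameter $\alpha$, (2) the interpolation matrices, and (3) the truncations $\tilde{\mathbf A}_L,\tilde{\mathbf B}_L$.*

**Output:** *an upper bound on $\|\mathbf S_l^*-\mathbf S_l\|_F/\|\mathbf S_l\|_F$ for $l=1,\dots,L$.*

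As in [10, Appendix B], $\mathbf S_L^*$ is the exact solution of Eq. (3), taken before the algorithm's top-$K$ pruning. Section 3.2 accounts for pruning and early stopping. The running time of the algorithm is a separate question, which we do not treat.

### 2.2 Preliminaries #1: Normalized Adjacency Matrices

For a network with weights $w_{ij}$ and degrees $d_i=\sum_j w_{ij}$, we have $\mathbf A_1(i,j)=w_{ij}/\sqrt{d_id_j}$, with zero rows and columns at isolated nodes. For any vector $\mathbf x$,

$$|\mathbf x^T\mathbf A_1\mathbf x|\le\sum_{i,j:\,w_{ij}>0}\frac{w_{ij}}2\Big(\frac{x_i^2}{d_i}+\frac{x_j^2}{d_j}\Big)\le\|\mathbf x\|_2^2,$$

and the vector $(\sqrt{d_i})_i$ is fixed by $\mathbf A_1$. Thus the eigenvalues of $\mathbf A_1$ lie in $[-1,1]$ and include $1$. The same holds for $\mathbf B_1$. Rotations preserve eigenvalues, so $\|\mathbf A_L\|_2=\|\mathbf B_L\|_2=1$.

### 2.3 Preliminaries #2: Core-Diagonal Truncation

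Multiresolution matrix factorization (MMF) [5] selects the rotations and a set of *core* indices for each network. The truncation $\tilde{\mathbf A}_L$ keeps the entry $\mathbf A_L(i,j)$ if $i=j$ or if both indices are in the core, and sets all other entries to zero. The matrix $\tilde{\mathbf B}_L$ is formed likewise. Our theorems hold for any orthogonal matrices and any cores.

## 3 ALIGNMENT ERROR ANALYSIS

In this section, we first show that truncation preserves the contraction property. We then solve Problem 1 and deduce the bound of [10].

### 3.1 Stable Truncation

**Lemma 1.** ***Stable truncation.*** *$\|\tilde{\mathbf A}_L\|_2\le1$ and $\|\tilde{\mathbf B}_L\|_2\le1$.*

*Proof.* After reordering indices, $\tilde{\mathbf A}_L$ is block diagonal, and each block (the core or a single diagonal entry) is a principal submatrix of $\mathbf A_L$. Its spectral norm is the largest norm of a block, which is at most $\|\mathbf A_L\|_2=1$. The same applies to $\tilde{\mathbf B}_L$. □

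By Eq. (1), the right-hand sides of Eq. (2) and Eq. (3) are therefore contractions with factor $\alpha$ in the Frobenius norm. Each equation has a unique solution, which is nonzero because $\mathbf H_L\neq\mathbf 0$.

### 3.2 Direct Error Bound

**Theorem 1.** ***Direct error bound.*** *In the setting of Section 2, for every $l=1,\dots,L$,*

$$\frac{\|\mathbf S_l^*-\mathbf S_l\|_F}{\|\mathbf S_l\|_F}\le\frac{\alpha}{1-\alpha}(\delta_1+\delta_2). \tag{4}$$

*Proof.* Orthogonal interpolation changes neither norm on the left, so we may take $l=L$ and drop the subscript. Let $\mathbf E=\mathbf S^*-\mathbf S$. Subtracting Eq. (2) from Eq. (3) gives

$$\mathbf E=\alpha\big[\tilde{\mathbf B}\mathbf E\tilde{\mathbf A}+(\tilde{\mathbf B}-\mathbf B)\mathbf S\tilde{\mathbf A}+\mathbf B\mathbf S(\tilde{\mathbf A}-\mathbf A)\big].$$

The matrices $\tilde{\mathbf A},\tilde{\mathbf B},\mathbf B$ have spectral norm at most $1$, so Eq. (1) yields

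$$\|\mathbf E\|_F\le\alpha\|\mathbf E\|_F+\alpha(\delta_2+\delta_1)\|\mathbf S\|_F.$$

Rearranging gives Eq. (4). □

*Remarks.* Suppose that pruning or early stopping replaces $\mathbf S_L^*$ by a matrix $\hat{\mathbf S}_L$ before interpolation. By the triangle inequality and orthogonality, the bound at every level increases by $\|\hat{\mathbf S}_L-\mathbf S_L^*\|_F/\|\mathbf S_L\|_F$. Some such term is necessary, here and in [10], since deleting a nonzero entry causes an error even when $\delta_1=\delta_2=0$.

### 3.3 Recovering the Original Bound

Let $\mathbf W=\mathbf I-\alpha\mathbf A_1\otimes\mathbf B_1$. The bound of [10] is stated in terms of

$$\kappa=\|\mathbf W\|_F\|\mathbf W^{-1}\|_F,\qquad \epsilon=\sqrt{\frac{\alpha}{2n}}\,(\delta_1r_2+\delta_2r_1+\delta_1\delta_2).$$

There $\kappa$ is defined from $(1-\alpha)\mathbf W$, which has the same condition number. It remains only to check that this bound is no smaller than Eq. (4).

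**Theorem 2.** ***Alignment error bound of [10].*** *In the setting of Section 2, suppose that $\epsilon\kappa<1$ and that $\mathbf A_1,\mathbf B_1$ are not both positive definite. Then, for every $l=1,\dots,L$,*

$$\frac{\|\mathbf S_l^*-\mathbf S_l\|_F}{\|\mathbf S_l\|_F}\le2\epsilon\kappa\le\frac{2\epsilon\kappa}{1-\epsilon\kappa}. \tag{5}$$

*Proof.* The symmetric matrix $\mathbf W$ has eigenvalues $1-\alpha\lambda_i\mu_j>0$, where $\lambda_i$ and $\mu_j$ are the eigenvalues of $\mathbf A_1$ and $\mathbf B_1$. One of them is $1-\alpha$, so $\|\mathbf W^{-1}\|_F\ge1/(1-\alpha)$.

By symmetry, assume that $\mathbf A_1$ has an eigenvalue $\lambda\le0$. It also has the eigenvalue $1$. For each $j$, one of $1-\alpha\lambda\mu_j$ and $1-\alpha\mu_j$ is at least $1$, so $\|\mathbf W\|_F\ge\sqrt n$. Since $r_1,r_2\ge1$,

$$2\epsilon\kappa\ge2\sqrt{\frac{\alpha}{2n}}\,(\delta_1+\delta_2)\,\frac{\sqrt n}{1-\alpha}\ge\frac{\alpha}{1-\alpha}(\delta_1+\delta_2).$$

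Theorem 1 now gives Eq. (5). □

*Remarks.* Both hypotheses are implicit in [10], so Theorem 2 has the full strength of what is proved there.

- If $\epsilon\kappa\ge1$, the original bound is negative or undefined.
- The original proof uses $\|\mathbf W\|_F^2=n_1n_2+\alpha^2\|\mathbf A_1\otimes\mathbf B_1\|_F^2$. This holds exactly when $\mathrm{Tr}(\mathbf A_1)\mathrm{Tr}(\mathbf B_1)=0$, that is, when one network has no self-loops. A matrix of trace zero is not positive definite.

Our hypothesis is weaker. It holds as soon as a single node lacks a self-loop. It also holds whenever one matrix is rank deficient, as in the low-rank setting that motivates [10].

## 4 COMPARISON OF THE BOUNDS

This section is not needed for the proofs above. It addresses two questions.

- *Strength*: How much smaller is Eq. (4) than the original bound?
- *Necessity*: What happens when both matrices are positive definite?

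### 4.1 Strength

If one network has no self-loops, then $\mathbf W$ has unit diagonal, so $\|\mathbf W\|_F\ge n$ and $\kappa\ge n/(1-\alpha)$. With $r=\min(r_1,r_2)$, we obtain

$$2\epsilon\kappa\ge r\sqrt{\frac{2n}{\alpha}}\cdot\frac{\alpha}{1-\alpha}(\delta_1+\delta_2).$$

In this case Theorem 1 improves the original bound by a factor of at least $r\sqrt{2n/\alpha}$. It also needs no smallness condition on $\delta_1,\delta_2$.

### 4.2 Necessity

The Cauchy–Schwarz inequality always gives $\kappa\ge\mathrm{Tr}(\mathbf W\mathbf W^{-1})=n_1n_2$. If both matrices are positive definite, then also $r_1,r_2\ge n$, so

$$2\epsilon\kappa\ge\sqrt{2\alpha}\,n^{5/2}(\delta_1+\delta_2).$$

By Theorem 1, Eq. (5) therefore still holds if $\epsilon\kappa<1$ and $\alpha\le1-n^{-5/2}$. For $\alpha$ closer to $1$, it can fail.

**Lemma 2.** ***Failure with heavy self-loops.*** *There are instances on four-node networks, indexed by $t\in(0,1)$ and with $\alpha=1-t$, such that as $t\to0$ the relative error tends to a positive limit while $\epsilon\kappa\to0$.*

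*Proof.* See Appendix A. □

In these instances $\delta_1$ and $\delta_2$ are proportional to $1-\alpha$. Hence the factor $1/(1-\alpha)$ in Theorem 1 has the right order of growth.

## 5 RELATED WORK

**Network Alignment.** The fixed-point formulation comes from *IsoRank* [8], and its symmetrically normalized form is used in *FINAL* [9]. The closest work to ours is [10], which introduces the algorithm, the inequality recovered in Theorem 2, and the use of orthogonality to transfer errors between levels. More recently, *CAPER* [11] combines coarsening with refinement for general base alignment methods. Its analysis concerns running time rather than approximation error.

**Perturbation and Truncation.** Comparing two contractions by subtracting their fixed-point equations is a standard technique. For PageRank, perturbation bounds with a factor $1/(1-\alpha)$ are well known. See Ng, Zheng and Jordan [7], Ipsen and Wills [4], and the survey [6]. Theorem 1 is a two-sided analogue in the Frobenius norm. Lemma 1 is a special case of the classical pinching inequality (see Bhatia [1]). Ding, Kondor and Eskreis-Winkler [2] make the related observation that MMF preserves positive semidefiniteness. We claim neither ingredient as new. Our contribution is to combine them for multilevel alignment and to show that the result implies the bound of [10].

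## 6 CONCLUSION

In this paper, we revisit the coarsening error of multilevel network alignment for nonnegatively weighted undirected networks. Core-diagonal truncation keeps the alignment equation a contraction, so one subtraction bounds the relative error of the exact coarse solution by $\frac{\alpha}{1-\alpha}(\delta_1+\delta_2)$ at all levels. This implies the original bound in every case covered by its proof, and it remains valid on examples where the original bound fails.

## A PROOF OF LEMMA 2

**The instances.** Let $\bar{\mathbf N}$ be the adjacency matrix of the path on four nodes and $\mathbf D$ its degree matrix. Put $\mathbf N=\mathbf D^{-1/2}\bar{\mathbf N}\mathbf D^{-1/2}$ and $\mathbf C=\mathbf I-\mathbf N$, which is positive semidefinite. Give both networks the adjacency matrix $t\bar{\mathbf N}+(1-t)\mathbf D$. Its degree matrix is again $\mathbf D$, so $\mathbf A_1=\mathbf B_1=\mathbf I-t\mathbf C$.

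Take $\mathbf H_1=\mathbf I$, $\alpha=1-t$ and $L=2$. Fix any orthogonal $\mathbf P_1=\mathbf Q_1=\mathbf P$ with at most two nonzero entries per row, as in second-order MMF. Fix also a common core that omits some index $i$. Let $\mathbf M=\mathbf P\mathbf C\mathbf P^T$ and let $\tilde{\mathbf M}$ be its truncation. Both matrices are positive semidefinite, since the diagonal blocks of $\tilde{\mathbf M}$ are principal submatrices of $\mathbf M$.

**The truncation is not exact.** If $\mathbf M=\tilde{\mathbf M}$, then row $i$ of $\mathbf P$ is an eigenvector $\mathbf x$ of $\mathbf N$ with at most two nonzero entries. If $x_1=0$, the eigenvalue equations along the path successively force $x_2=x_3=x_4=0$. Thus $x_1\ne0$, and likewise $x_4\neq0$, so $x_2=x_3=0$. The equation at node 2 then gives $x_1=0$, a contradiction. Hence $\mathbf M\neq\tilde{\mathbf M}$.

**The error stays positive.** We have $\mathbf A_2=\mathbf B_2=\mathbf I-t\mathbf M$, with truncation $\mathbf I-t\tilde{\mathbf M}$, and $\mathbf H_2=\mathbf I$. Substitution into Eq. (2) shows that

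$$\mathbf S_2=t\big[\mathbf I-(1-t)(\mathbf I-t\mathbf M)^2\big]^{-1},$$

which tends to $(\mathbf I+2\mathbf M)^{-1}$ as $t\to0$. In the same way, $\mathbf S_2^*\to(\mathbf I+2\tilde{\mathbf M})^{-1}$. The two limits are different and nonzero, so the relative error has a positive limit.

**The original bound vanishes.** Since $\delta_1=\delta_2=t\|\mathbf M-\tilde{\mathbf M}\|_F$ and $r_1,r_2\le4$, we have $\epsilon\to0$. Moreover,

$$\mathbf W/t\to\mathbf I+\mathbf C\otimes\mathbf I+\mathbf I\otimes\mathbf C,$$

which is positive definite. Scaling does not change the condition number, so $\kappa$ has a finite limit and $\epsilon\kappa\to0$. □
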